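# Averaging over Seeds Repairs the Bootstrap: The Multi-Bootstrap for Metrics with Tuned Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Bootstrap of Sellam et al. (2022) resamples training seeds and test examples to support claims about a training *procedure*, as opposed to one trained *artifact*. We ask whether it can be right about a procedure when the bootstrap is wrong about every artifact the procedure produces. It can. Suppose each checkpoint's decision threshold is tuned for accuracy, and a second metric is reported at that threshold. For one checkpoint, the estimate converges at rate $n^{-1/3}$ and the bootstrap is inconsistent. We prove that averaging over seeds on the same $n$ examples can restore the rate $n^{-1/2}$, asymptotic normality, and bootstrap consistency. Under regularity conditions, it suffices that $\mathbb E[1/d]<\infty$, where $d$ is the rate at which two independent checkpoints disagree. In a Gaussian classification model we find the exact boundary for arbitrary seed distributions. With $\mathcal E(r)=\mathbb E[1/\max(d,r)]$, the mean squared error has order $\mathcal E(n^{-1/3})/n$, and the Multi-Bootstrap is consistent if and only if $\mathcal E$ varies slowly at zero.

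## 1 Introduction

Sellam et al. (2022) released 25 reproductions of BERT, together with the Multi-Bootstrap for estimating the uncertainty of a score averaged over such reproductions. They prove consistency for metrics that are averages over test examples. They conjecture that it extends to metrics that are asymptotically linear for each checkpoint. In both cases, the method would inherit its validity from that of the ordinary bootstrap for a single checkpoint.

Some familiar metrics offer no such validity to inherit. An experimenter may choose each checkpoint's threshold to maximize accuracy on the evaluation set, and then report its true positives, or a gap in positive predictions between two groups. The tuned threshold is determined by about $n^{2/3}$ examples near the decision boundary. Its error has order $n^{-1/3}$, and the bootstrap does not reproduce its distribution. All checkpoints are evaluated on the same examples, so these errors are dependent across seeds.

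This paper shows that the outcome is governed by instance-level agreement between checkpoints, which Sellam et al. measure in their Appendix C for a different purpose. Our contributions are:

- We show that the seed average of a tuned metric is asymptotically linear, and the Multi-Bootstrap consistent, if nearly identical checkpoints are sufficiently rare (§3). The number of seeds need only grow faster than $n^{1/3}$.
- We show that the condition is necessary and sufficient in a Gaussian model, and determine the error rate on both sides of it (§4). Every rate $n^{-\kappa}$ with $1/3\le\kappa\le1/2$ occurs.

**Additional Related Work.** The Multi-Bootstrap is a form of the pigeonhole bootstrap (McCullagh, 2000; Owen, 2007). Davezies et al. (2021) justify it for empirical processes and their smooth functionals, and Menzel (2021) studies degenerate means. Cube-root limits are treated by Kim and Pollard (1990), and the failure of the bootstrap by Abrevaya and Huang (2005) and Kosorok (2008). Cattaneo et al. (2020) restore consistency by modifying the bootstrap.

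Three lines of work are closest to ours. Chiang and Rafi (2026) obtain normality and bootstrap validity for a single maximizer of a nonsmooth criterion pooled over a multiway array. Here each checkpoint has its own maximizer, and averaging comes afterwards. Shi et al. (2018) and Banerjee et al. (2019) average cube-root estimators over disjoint subsamples, which makes them independent. Finally, smooth functionals of monotone estimators can be asymptotically normal and can be bootstrapped (Groeneboom and Jongbloed, 2014; Groeneboom and Hendrickx, 2017). Those results use the order structure of one monotone function, which a population of checkpoints lacks. We know of no earlier agreement criterion for bootstrap consistency.

## 2 Problem Description

### 2.1 Tuned Metrics

Let $Z_i=(X_i,Y_i)\sim D$, $i\le n$, be test examples with $Y_i\in\{-1,1\}$. Let $S_j\sim M$, $j\le m$, be seeds. All are independent. Checkpoint $s$ has a continuously distributed score $f_s(X)$, and predicts $+1$ when the score exceeds a threshold. All functions are jointly measurable.

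Fix a bounded function $b(z)$. If $\tau_s$ is the accuracy-maximizing threshold, define
$$L(s)=\mathbb E\big[b(Z)1\{f_s(X)>\tau_s\}\big],\qquad \theta=\mathbb E\,L(S).$$
For example, $b=1\{y=1\}$ gives the fraction of true positives. A signed, weighted group indicator gives a gap between groups.

The estimate $\widehat L(s)$ uses the test sample both to tune the threshold and to compute the average. If several classifiers tie for the best accuracy, we average the values of the most and least permissive ones. Put $\widehat\theta=m^{-1}\sum_j\widehat L(S_j)$.

The Multi-Bootstrap resamples the examples and, independently, the seeds. It recomputes the estimate, *including the tuning*, to give $\widehat\theta^*$. We call it **consistent** if
$$\sup_t\big|P^*(\widehat\theta^*-\widehat\theta\le t)-P(\widehat\theta-\theta\le t)\big|\to0\quad\text{in probability}.$$
Throughout, $\delta=n^{-1/3}$, $n\to\infty$, and $m/n^{1/3}\to\infty$.

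We measure distance from the decision boundary on the quantile scale:
$$U_s(x)=D\big(f_s(X)\le f_s(x)\big)-D\big(f_s(X)\le\tau_s\big).$$
Then $U_s=U_s(X)$ is uniform on a closed interval $I_s$ of length one. Let $\eta_s(u)=\mathbb E[Y\mid U_s=u]$. The positive constants $c,C$ below do not depend on the seeds.

**Assumption 1.** We have $[-c,c]\subset I_s$, and there are numbers $a_s,\beta_s$ such that, for $u\in I_s$,
$$u\,\eta_s(u)\ge cu^2,\qquad|\eta_s(u)-a_su|\le Cu^2,\qquad\big|\mathbb E[b(Z)\mid U_s=u]-\beta_s\big|\le C|u|.$$

Thus accuracy has a well-separated quadratic maximum. It follows that $a_s$, $1/a_s$ and $\beta_s$ are bounded.

### 2.2 Agreement Between Checkpoints

Let $d=d(s,s')=D(\operatorname{sign}U_s\ne\operatorname{sign}U_{s'})$ be the disagreement rate of two optimally thresholded checkpoints. The next assumption says that their boundaries cross at an angle of order at least $d$.

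**Assumption 2.** If $d>0$, then $(U_s,U_{s'},Y)$ has a density $p(u,u',y)$ for $u,u'\in[-c,c]$, with
$$p(u,u',y)\le C/d,\qquad|p(u,u',y)-p(0,0,y)|\le C(|u|+|u'|)/d^2.$$

For independent $S,S'\sim M$, define the **agreement energy**
$$\mathcal E(r)=\mathbb E\,\frac1{\max\{d(S,S'),r\}},\qquad0\le r\le1.$$
It *varies slowly* if $\mathcal E(r/2)/\mathcal E(r)\to1$ as $r\downarrow0$. This holds in particular when $\mathcal E(0)<\infty$.

## 3 Inference Using Multiple Checkpoints

For comparison, we first record the known behavior of one artifact (see Appendix A.4).

**Proposition 1.** *Under Assumption 1, fix $s$ with $\beta_s\ne0$. Then $n^{1/3}(\widehat L(s)-L(s))$ has a nondegenerate limit, and the bootstrap for $\widehat L(s)$ is inconsistent.*

To describe the average over seeds, let
$$\Lambda_r(x)=\mathbb E_S\left[\frac{\beta_S}{a_S}\,\frac{1\{|U_S(x)|\le r\}}{2r}\right].$$
This is a weighted density of the decision boundaries that pass near $x$. Let $\psi_n$ be the function
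$$z=(x,y)\ \mapsto\ b(z)\,M\big(U_S(x)>0\big)+y\Lambda_\delta(x),$$
centered under $D$. Its first term is the usual contribution of a test example. Its second term accounts for tuning. Put
$$v_n=\operatorname{Var}\psi_n(Z)/n+\operatorname{Var}L(S)/m.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For all large $n$, $\ \mathbb E(\widehat\theta-\theta)^2\le C\{\mathcal E(\delta)/n+\operatorname{Var}L(S)/m\}$.*

*(b) If $\mathcal E$ varies slowly, then*
$$\widehat\theta-\theta=\frac1n\sum_i\psi_n(Z_i)+\frac1m\sum_j\{L(S_j)-\theta\}+o_{L^2}\Big(\sqrt{\mathcal E(\delta)/n}\Big).$$
*If also $\liminf nv_n/\mathcal E(\delta)>0$, then $(\widehat\theta-\theta)/\sqrt{v_n}\Rightarrow\mathcal N(0,1)$ and the Multi-Bootstrap is consistent.*

*(c) If $\mathcal E(0)<\infty$, then $\psi_n$ converges in $L^2(D)$ to a function $\psi$. If moreover $m/(n+m)\to p_s\in(0,1)$ and*
$$\sigma^2=\frac{\operatorname{Var}\psi(Z)}{1-p_s}+\frac{\operatorname{Var}L(S)}{p_s}>0,$$
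*then $\sqrt{n+m}\,(\widehat\theta-\theta)\Rightarrow\mathcal N(0,\sigma^2)$ and the Multi-Bootstrap is consistent.*

The proof is in Appendix A. It works for any $[0,1]$-valued function $d$ that satisfies Assumption 2, whether or not it is the disagreement rate. Since the limit is normal, percentile intervals and the usual Multi-Bootstrap $p$-value are asymptotically valid.

**Why averaging helps.** Each checkpoint's tuning error has variance of order $\delta^2$. It depends on a band of examples of probability about $\delta$, and two typical checkpoints share a fraction of order $\delta$ of their bands. The linear parts of their errors therefore have covariance of order $\delta^3=1/n$. The nonlinear parts can be correlated only through *pairs* of shared examples, so their covariance has order $\delta^4$. Averaging removes them.

**The number of seeds.** The $\widehat L(S_j)$ are i.i.d. given the test set, so $\operatorname{Var}\widehat\theta\ge\operatorname{Var}\widehat L(S)/m$. By Proposition 1 and Fatou's lemma, this is at least of order $n^{-2/3}/m$ unless $\beta_S=0$ almost surely. A mean squared error of order $1/n$ therefore requires $m\gtrsim n^{1/3}$.

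## 4 Application: Linear Classifiers on Gaussian Data

We now isolate the role of agreement, using checkpoints that are equally good but make different mistakes. Let $Y$ be uniform on $\{-1,1\}$ and $X=Y\mu+\xi$, where $\xi$ is an independent standard Gaussian vector. Let $f_s(x)=e_s\cdot x$, where the $e_s$ are unit vectors satisfying
$$e_s\cdot\mu=\gamma>0,\qquad e_s\cdot e_{s'}\ge0.$$
The distribution of $e_S$ is otherwise arbitrary. Take $b=1\{y=1\}$. Then $\beta_s=1/2$, so the bootstrap fails for every checkpoint.

**Theorem 2.** *In this model, Assumptions 1 and 2 hold, and:*

*(a) $\mathbb E(\widehat\theta-\theta)^2\asymp\mathcal E(n^{-1/3})/n$.*

*(b) The Multi-Bootstrap is consistent if and only if $\mathcal E$ varies slowly.*

The proof is in Appendix B. The criterion resembles the one for bootstrapping an ordinary mean, where the truncated second moment must vary slowly (Giné and Zinn, 1989).

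If $P(d(S,S')\le r)\asymp r^\alpha$, then $\alpha$ is a dimension of the population of checkpoints. Theorem 2 and equivalence (1) below give the following.

| Dimension | Example for the law of $e_S$ | Root mean squared error | Multi-Bootstrap |
|---|---|---|---|
| $\alpha=0$ | finitely many directions | $n^{-1/3}$ | inconsistent |
| $0<\alpha<1$ | a Cantor measure | $n^{-(2+\alpha)/6}$ | inconsistent |
| $\alpha=1$ | uniform on an arc | $\sqrt{(\log n)/n}$ | consistent |
| $\alpha>1$ | uniform on a cap of dimension at least two | $n^{-1/2}$ | consistent |

The second row shows that it is not enough for independent seeds to give different classifiers almost surely. The last shows that the average disagreement may be arbitrarily small.

## 5 Conclusion

A procedure can admit standard inference even when none of its artifacts does. For tuned thresholds, what matters is how often two runs nearly coincide. This suggests reporting the harmonic mean of pairwise disagreement alongside its average.

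The results are asymptotic and concern one threshold tuned for accuracy. Necessity is proved only in the Gaussian model. We have not tested the assumptions on the MultiBERTs checkpoints.

## Appendix A: Proof of Theorem 1

We begin with notation. Constants may change from line to line, and $\|\cdot\|$ is the $L^2$ norm. Put $q=\min(1,\delta/d)$. For a random pair of seeds, $\mathbb Eq=\delta\mathcal E(\delta)\ge\delta$, and hence $\delta^2\mathbb Eq=\mathcal E(\delta)/n$.

We have $\mathcal E(r)\le\mathcal E(r/2)\le2\mathcal E(r)$ and
$$P(d\le r/2)\le r\{\mathcal E(r/2)-\mathcal E(r)\}\le P(d\le r).$$
Therefore
$$\mathcal E\text{ varies slowly}\iff P(d\le r)=o(r\mathcal E(r)).\tag{1}$$
Also $\mathbb Eq^2\le P(d\le K\delta)+\mathbb Eq/K$ for each $K\ge1$. Slow variation thus implies $\mathbb Eq^2=o(\mathbb Eq)$.

Let $A_i$ and $B_j$ be the bootstrap multiplicities of the examples and seeds. Define
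$$\mathcal W_n=\Big\{w\in[0,n^{1/10}]^n:\ \sum_iw_i=n,\ \sum_iw_i^2\le3n\Big\}.$$
Since $n^{-1}\sum_iA_i^2\to2$ in probability and $\max_iA_i=O_P(\log n)$, we have $P(A\in\mathcal W_n)\to1$. When $A\notin\mathcal W_n$, replace it by $\mathbf 1=(1,\dots,1)$. This does not affect consistency, and $A$ remains exchangeable with $\mathbb EA_i=1$. Conditioning on $A$ lets us work with deterministic $w\in\mathcal W_n$ and independent examples.

Let $T^w(s)$ be the tuned metric computed with weights $w$. Write $U_i=U_s(X_i)$. Tuning amounts to maximizing
$$G(t)=\delta\sum_iw_iY_i\big(1\{U_i>\delta t\}-1\{U_i>0\}\big),\qquad\delta t\in I_s.$$
Let $V$ be the midpoint of the infimum and supremum of the maximizers. Define $V_R$ in the same way under the restriction $|t|\le R$. Finally, let
$$N=\frac{G(1)-G(-1)}{2a_s}.$$
These all depend on $s$ and $w$.

The proof has three steps. We reduce the metric to $V$, replace the seed average of $V$ by that of the linear statistic $N$, and then apply the central limit theorem.

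**Step 1.** The following lemma collects what we need about one checkpoint.

**Lemma 1.** *Uniformly in $s$ and $w\in\mathcal W_n$, for all $k\ge1$ and $R\ge1$:*

*(a) $\|V_{2R}-V_R\|\le C_kR^{-k}$, and $V,V_R,N$ have bounded moments of every order.*

*(b) $T^w(s)-L(s)=n^{-1}\sum_iw_i\{b(Z_i)1\{U_i>0\}-L(s)\}-\beta_s\delta V+O_{L^2}(\delta^2)$.*

*(c) $|\mathbb EV|+|\mathbb EN|\le C\delta^{3/5}$.*

*(d) Along any sequence of pairs $(s,w)$ with $a_s\to a$ and $n^{-1}\sum_iw_i^2\to\nu$, the process $G$ converges weakly, uniformly on compact sets, to $\sqrt\nu\,W(t)-at^2/2$. Here $W$ is two-sided Brownian motion. Jointly, $V$ and $V_R$ converge to its maximizers $\zeta_\nu$ on $\mathbb R$ and $\zeta_{\nu,R}$ on $[-R,R]$.*

**Step 2.** Call a statistic *$r$-local for $s$* if it depends on each example only through $(U_i,Y_i)$ when $|U_i|\le r$, and otherwise only through the fact that $|U_i|>r$. Let $\Pi$ be the orthogonal projection onto the span of the centered indicators $1\{|U_i|\le r,Y_i=y\}$, for $i\le n$ and $y=\pm1$.

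**Lemma 2.** *Let $F$ and $F'$ be square-integrable and $r$-local for $s$ and $s'$, respectively. Then*
$$|\operatorname{Cov}(F,F')|\le C\min(1,r/d)\operatorname{sd}(F)\operatorname{sd}(F').$$
*If their respective projections $\Pi F$ and $\Pi F'$ vanish, then $\min(1,r/d)$ may be replaced by its square.*

**Lemma 3.** *For fixed $R\ge1$ and $r=R\delta$,*
$$\limsup_n\ \sup_{s,w}\|\Pi(V_R-N)\|\le CR^{-3/2}.$$

Now decompose
$$V-N=\sum_{j\ge0}(V_{2^{j+1}R}-V_{2^jR})+\Pi(V_R-N)+(I-\Pi)(V_R-N).\tag{2}$$
The sum has finitely many nonzero terms, and its $j$th term is $2^{j+1}R\delta$-local. The last two terms are $R\delta$-local. By Lemmas 1(a), 2 and 3, the absolute covariance between the versions of each term at $s$ and $s'$ is at most, respectively,
$$C(2^jR)^{-2}q,\qquad C(R^{-2}+o(1))q,\qquad CR^2q^2.\tag{3}$$
For any family of statistics $F_s$,
$$\operatorname{Var}(\mathbb E_S\beta_SF_S)=\mathbb E_{S,S'}[\beta_S\beta_{S'}\operatorname{Cov}(F_S,F_{S'})].$$
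The triangle inequality therefore gives, uniformly in $w$,
$$\operatorname{sd}\big(\mathbb E_S[\beta_S(V-N)]\big)\le C(R^{-1}+o(1))\sqrt{\mathbb Eq}+CR\sqrt{\mathbb Eq^2}.\tag{4}$$

Take $R=1$ in (4), and apply Lemma 2 to $N$. This gives $\operatorname{sd}(\mathbb E_S[\beta_SV])\le C\sqrt{\mathbb Eq}$. The bias and remainder in Lemma 1(b,c) contribute $O(\delta^{8/5})=o(n^{-1/2})$. Hence
$$\|\mathbb E_ST^w(S)-\theta\|\le C\sqrt{\mathcal E(\delta)/n}.\tag{5}$$

Under slow variation, let $n\to\infty$ and then $R\to\infty$ in (4). Its left side is then $o(\sqrt{\mathbb Eq})$. Almost surely,
$$-\delta\,\mathbb E_S[\beta_SN]=\frac1n\sum_iw_iY_i\Lambda_\delta(X_i).$$
Thus, uniformly in $w$,
$$\mathbb E_ST^w(S)-\theta=\frac1n\sum_iw_i\psi_n(Z_i)+o_{L^2}\Big(\sqrt{\mathcal E(\delta)/n}\Big).\tag{6}$$

**Step 3.** By Lemma 1, $\|T^w(s)-L(s)\|\le C\delta$. The seeds are i.i.d. given the examples and both sets of weights, and $\mathbb EB_j^2\le2$. Therefore
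$$\widehat\theta^*=\mathbb E_ST^A(S)+\frac1m\sum_jB_j\{L(S_j)-\theta\}+O_{L^2}(\delta/\sqrt m).\tag{7}$$
The same holds for $\widehat\theta$ with all weights equal to one. As $\delta/\sqrt m=o(n^{-1/2})$, equations (5)–(7) prove (a) and the expansion in (b). Under slow variation they also give
$$\widehat\theta^*-\widehat\theta=\frac1n\sum_i(A_i-1)\psi_n(Z_i)+\frac1m\sum_j(B_j-1)\{L(S_j)-\theta\}+o_P\Big(\sqrt{\mathcal E(\delta)/n}\Big),$$
where we may now restore the original $A$.

Suppose $nv_n\ge c\,\mathcal E(\delta)$. The remainders are then $o_P(\sqrt{v_n})$. Since $|\psi_n|\le C/\delta$, each example's summand, divided by $\sqrt{v_n}$, is $O(n^{-1/6})$. Each seed's summand is either zero or $O(m^{-1/2})$ on this scale. Lindeberg's theorem gives the normal limit for $\widehat\theta$.

The same bounds hold for the conditionally independent bootstrap draws. The empirical second moment of $\psi_n$ has variance at most $C\delta\,\mathbb E\psi_n^2=o((nv_n)^2)$, and its squared empirical mean is $o_P(nv_n)$. Together with the law of large numbers for $L(S)$, this shows that the conditional variance of the bootstrap linear term is $v_n(1+o_P(1))$. Lindeberg's theorem, applied conditionally, gives the same normal limit. Continuity of its distribution function proves (b).

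For (c), we have $d>0$ almost surely. Assumption 2 and dominated convergence, with envelope $C/d$, give
$$\lim_{r,r'\downarrow0}\mathbb E[\Lambda_r(X)\Lambda_{r'}(X)]=\mathbb E_{S,S'}\Big[\frac{\beta_S\beta_{S'}}{a_Sa_{S'}}\sum_yp(0,0,y)\Big].$$
So $\Lambda_r$ is Cauchy in $L^2(D)$, and $\psi_n$ converges. The rest follows from (b). ∎

### A.1 Proof of Lemma 1

**(a)** Assumption 1 gives
$$\mathbb EG(t)=-\delta^{-2}\int_0^{\delta t}\eta_s(u)\,du=-a_st^2/2+O(\delta|t|^3),\qquad\mathbb EG(t)\le-ct^2.$$
Symmetrize $G-\mathbb EG$ and condition on the examples. On either side of zero, the result is a Rademacher partial-sum process. The inequalities of Doob and Khintchine give, for integers $k\ge1$,
$$\mathbb E\sup_{|t|\le R}|G-\mathbb EG|^{2k}\le C_k\,\mathbb E\Big(\sum_i\delta^2w_i^21\{|U_i|\le R\delta\}\Big)^k\le C_kR^k.\tag{8}$$
The last inequality holds because the summands are independent, lie in $[0,1]$, and have total mean at most $6R$.

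Apply (8) on dyadic shells and use the negative drift. This gives $P(\sup_{|t|\ge R}G(t)\ge0)\le C_kR^{-3k}$. Since $G(0)=0$, all maximizers, restricted or not, have bounded moments. Outside this event $V_{2R}=V_R$, and always $|V_{2R}-V_R|\le3R$. The moments of $N$ are bounded by (8).

**(b)** Define $G_b$ like $G$, with $b(Z_i)$ in place of $Y_i$. The metric at threshold $\delta t$ equals
$$\frac1n\sum_iw_ib(Z_i)1\{U_i>0\}+\delta^2G_b(t).$$
Assumption 1 gives $\delta^2\mathbb EG_b(t)=-\beta_s\delta t+O(\delta^2t^2)$. Inequality (8) also holds for $G_b$, so $\sup_t|G_b-\mathbb EG_b|/(1+|t|)$ has bounded moments. Let $t$ tend, through maximizers, to their infimum and to their supremum. Averaging the two results and applying Cauchy–Schwarz proves (b).

**(c)** The formula for $\mathbb EG$ gives $\mathbb EN=O(\delta)$. For $V$, take $R=\delta^{-1/10}$. By (a), $\|V-V_R\|=O(\delta)$.

The density of $(U_s,Y)$ is $\pi_s(u,y)=(1+y\eta_s(u))/2$. It is at least $1/4$ for $|u|\le r_0$, where $r_0\le1/4$ is a constant small enough that both assumptions apply on $[-r_0,r_0]$.

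The reflection $(U_i,Y_i)\mapsto(-U_i,-Y_i)$ replaces $G(t)$ by $G(-t)$, apart from its values at jumps. It therefore replaces $V_R$ by $-V_R$ almost surely. It changes the density by at most $|\eta_s(u)+\eta_s(-u)|\le Cu^2$.

Collapse all observations outside $|u|\le R\delta$ to one point. The original and reflected laws of one observation then have squared Hellinger distance at most $C(R\delta)^5$. The laws of the whole samples have total variation distance at most $C\sqrt{n(R\delta)^5}=CR^{5/2}\delta$. Since $|V_R|\le R$,
$$|\mathbb EV_R|\le CR^{7/2}\delta=C\delta^{13/20}.$$

**(d)** Since $\delta\max_iw_i\to0$, Lindeberg's theorem gives the finite-dimensional limits. The argument for (8), on an interval of length $h$, bounds the fourth moment of the centered oscillation by $Ch^2+o(1)$. This gives tightness.

A continuous Gaussian process on an interval, all of whose increments have positive variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). The continuous mapping theorem therefore applies to $V_R$. The tail bound in (a) extends the convergence to $V$. ∎

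### A.2 Proof of Lemma 2

If $r\ge r_0d$, both claims follow from Cauchy–Schwarz. Assume $r<r_0d$.

A centered local function of one example has the form $g=k-\mathbb Ek$, where $k$ vanishes outside $|u|\le r$. We have $\mathbb E|k|\le\sqrt{2r}\,\|k\|$, and so $\|k\|^2\le2\|g\|^2$. Since $p\le C/d$ and $\pi_s,\pi_{s'}\ge1/4$,
$$|\mathbb E[gg']|\le(C/d+1)\,\mathbb E|k|\,\mathbb E|k'|\le C(r/d)\|g\|\|g'\|.$$
Thus conditional expectation between the two spaces of centered local functions has norm $\varrho\le\min(1,Cr/d)$.

Take the Hoeffding decompositions $F=\sum_JF_J$ and $F'=\sum_JF'_J$ over subsets of examples. Components with different index sets are orthogonal. The norm of a tensor power of an operator is the corresponding power of its norm, so
$$|\mathbb E[F_JF'_J]|\le\varrho^{|J|}\|F_J\|\|F'_J\|.$$
This is the tensorization argument for maximal correlation (Witsenhausen, 1975). Summing over nonempty $J$ with Cauchy–Schwarz proves the first claim. It also handles the terms with $|J|\ge2$ in the second.

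If $\Pi F=0$, then $F_{\{i\}}$ is orthogonal to the constants and to both indicators $1\{|U_i|\le r,Y_i=y\}$. It is therefore a function $k$ that vanishes outside the window and satisfies $\int k(u,y)\pi_s(u,y)\,du=0$ for each $y$. The same holds for $k'=F'_{\{i\}}$. Write
$$\mathbb E[kk']=\sum_y\iint(k\pi_s)(k'\pi_{s'})\,\frac{p}{\pi_s\pi_{s'}}\,du\,du'.$$
We may subtract from the ratio its value at $u=u'=0$. By Assumptions 1 and 2, the difference is at most $Cr/d^2$. Hence $|\mathbb E[kk']|\le C(r/d)^2\|k\|\|k'\|$. Sum over $i$. ∎

### A.3 Proof of Lemma 3

It suffices to consider sequences as in Lemma 1(d), with $\nu\in[1,3]$. Put $F=V_R-N$ and $\Delta=W(R)-W(-R)$. Then $F$ converges in law to
$$F_\infty=\zeta_{\nu,R}-\sqrt\nu\,\{W(1)-W(-1)\}/(2a).$$

We first show that
$$|\mathbb E[F_\infty\Delta]|\le C/R.\tag{9}$$
Adding $\epsilon t$ to $W(t)$ shifts the law of $\zeta_\nu$ by $\epsilon\sqrt\nu/a$, by completing the square and using stationarity of increments. The variable $\zeta_\nu$ is symmetric and has bounded moments of all orders. Restricting the maximization to $[-R,R]$ thus changes the mean by $O(R^{-3})$, uniformly for $|\epsilon|\le1$. The Cameron–Martin formula gives
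$$\mathbb E\big[\zeta_{\nu,R}\,e^{\epsilon\Delta-\epsilon^2R}\big]=\epsilon\sqrt\nu/a+O(R^{-3}).$$
Take $\epsilon=R^{-2}$. Since $\mathbb E\zeta_{\nu,R}=0$ and $\|e^{\epsilon\Delta-\epsilon^2R}-1-\epsilon\Delta\|\le CR\epsilon^2$, we obtain
$$\mathbb E[\zeta_{\nu,R}\Delta]=\sqrt\nu/a+O(1/R).$$
The term subtracted in $F_\infty$ has covariance exactly $\sqrt\nu/a$ with $\Delta$. This proves (9).

If $\Pi F\ne0$, let $H=\Pi F/\|\Pi F\|$, so that $\|\Pi F\|=\mathbb E[FH]$. The statistic $H$ is a centered sum of terms $h_i(Y_i)1\{|U_i|\le R\delta\}$. Its variance is one, so $\delta\sum_i\|h_i\|_\infty^2\le C$.

Let $J=\{i:\|h_i\|_\infty>\delta^{1/10}\}$. Then $\delta|J|\le C\delta^{-1/5}$. The contribution of $J$ to $G$ on $[-R,R]$ has expected supremum at most
$$\delta n^{1/10}\cdot2R\delta|J|=O(\delta^{1/2}).$$
Along a subsequence, the part of $H$ indexed by $J$ therefore converges to a centered variable independent of $W$.

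The remaining part $H'$ has uniformly vanishing summands. Along a further subsequence it has a Gaussian limit jointly with $W$. For $-R\le t<t'\le R$, using $\pi_s=1/2+O(\delta)$ on the window,
$$\operatorname{Cov}\big(H',G(t')-G(t)\big)=-(t'-t)\frac{\delta^2}2\sum_{i\notin J}w_i\{h_i(1)-h_i(-1)\}+O(\delta).$$
Here we used $\delta^2\sum_iw_i\|h_i\|_\infty\le C$, which follows from Cauchy–Schwarz. The limiting covariance is proportional to $t'-t$. So the limit of $H'$ is $\lambda\Delta$ plus a centered variable independent of $W|_{[-R,R]}$, with $2R\lambda^2\le1$.

The products $FH$ are uniformly integrable, since $F$ is bounded in $L^4$ and $H$ in $L^2$. Hence $\mathbb E[FH]\to\lambda\,\mathbb E[F_\infty\Delta]$, which is $O(R^{-3/2})$ by (9). ∎

### A.4 Proof of Proposition 1

By Lemma 1, the errors $\widehat L(s)-L(s)$ and $\widehat L^*(s)-L(s)$, divided by $\delta$, converge unconditionally to $-\beta_s\zeta_1$ and $-\beta_s\zeta_2$. Brownian scaling shows that $\zeta_2$ has the law of $2^{1/3}\zeta_1$, and Appendix A.3 shows that $\zeta_1$ is not constant.

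Consistency would make $\zeta_2$ distributed as a sum of two independent copies of $\zeta_1$. This is impossible, because the variances are in ratio $2^{2/3}\ne2$. The argument is that of Kosorok (2008). ∎

## Appendix B: Proof of Theorem 2

**Step 1: The assumptions.** Here $\tau_s=0$ and $\mathbb E[Y\mid f_s=t]=\tanh(\gamma t)$. The variable $U_s$ is a fixed, smooth, odd function of $f_s$ with bounded positive derivative. Assumption 1 follows, with $a_s=a$ and $L(s)=\theta$ constant, and $\beta_s=1/2$.

Let $\rho=e_s\cdot e_{s'}$. Given $Y=y$, the variables
$$f_s+f_{s'}\sim\mathcal N(2y\gamma,\,2+2\rho),\qquad f_s-f_{s'}\sim\mathcal N(0,\,2-2\rho)$$
are independent. The checkpoints disagree when the second is larger in absolute value, so $d\asymp\sqrt{1-\rho}$. Their joint density is $O(1/d)$ and its gradient is $O(1/d^2)$, which gives Assumption 2. Requiring both variables to lie in $[-c\delta,c\delta]$ also gives
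$$D(|U_s|\le\delta,\ |U_{s'}|\le\delta)\ge c\delta q.\tag{10}$$

Each statistic below is the same function of $(Y_i,e_s\cdot\xi_i)_{i\le n}$ for every $s$. Let $P_\rho$ be the Ornstein–Uhlenbeck operator with correlation $\rho$, acting on the $n$ Gaussian coordinates with labels fixed. The covariance between $F$ at $s$ and $H$ at $s'$ is
$$\langle F,H\rangle_\rho=\operatorname{Cov}(F,P_\rho H).$$
The operator $P_\rho$ multiplies Hermite components of degree $k$ by $\rho^k$. This form therefore defines a seminorm $|F|_\rho$ that is nondecreasing in $\rho\in[0,1]$. Also $P_\rho P_{\rho'}=P_{\rho\rho'}$, and $P_\rho$ commutes with Hoeffding projections. The pairwise bounds (3) and (10) depend only on the joint law above, so they hold for every $\rho\in[0,1]$.

**Step 2: The rate, and sufficiency.** Take $w=\mathbf1$. Since $Y^2=1$ and $\mathbb E[Y1\{|U_s|\le\delta\}]=O(\delta^3)$, inequality (10) gives $|N|_\rho^2\ge cq$ for large $n$. By (2) and (3),
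$$|V-N|_\rho\le C(R^{-1}+o(1))\sqrt q+CRq.$$
Choose $R$ large and then $q_0$ small. For large $n$ we obtain $|V|_\rho^2\ge cq$ whenever $q\le q_0$. If $q>q_0$, there is a smaller correlation at which $q=q_0$. Monotonicity thus extends the bound to all $\rho$, with a smaller constant.

Consequently $\operatorname{Var}(\mathbb E_SV)\ge c\,\mathbb Eq$. Lemma 1(b) and (7) give
$$\sqrt n\,\|\widehat\theta-\theta\|\ge c\sqrt{\mathcal E(\delta)}-C.$$
This proves the lower bound in (a) if $\mathcal E(0)=\infty$. If $\mathcal E(0)<\infty$, it follows from the expansion in Theorem 1, because
$$\psi(x,-1)=-\theta-\lim_{r\downarrow0}\Lambda_r(x)<0,$$
so the centered function $\psi$ is nonzero. The upper bound is Theorem 1(a).

Under slow variation, (a) and the expansion in Theorem 1(b) give $v_n\asymp\mathcal E(\delta)/n$. Consistency follows from that theorem.

**Step 3: The bootstrap changes the linear part of the tuning error.** Take $R=\delta^{-1/10}$ and set
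$$F=\mathbb E_AV_R^A-V_R^{\mathbf1},$$
where superscripts denote weights. Let $F_1$ be its first-order Hoeffding projection. We claim that there is a constant $\epsilon>0$ such that, with $\rho_0=1-\epsilon^2\delta^2$,
$$\liminf_n|F_1|_{\rho_0^2}>0.\tag{11}$$

For smooth, compactly supported $h$, let $H_h=-\delta\sum_iY_ih(U_i/\delta)$. Since $\sum_iw_i=n$, its covariance with $G(t')-G(t)$ tends to $\int_t^{t'}h$. Along sequences as in Lemma 1(d), the joint central limit theorem and uniform integrability therefore give
$$\operatorname{Cov}(V_R^w,H_h)\to\nu^{-1/2}\,\mathbb E\Big[\zeta_\nu\int h\,dW\Big]=\int h\,k_\nu.$$
The last equality defines $k_\nu\in L^2(\mathbb R)$. Brownian scaling gives
$$k_\nu(t)=\nu^{-1/3}k_1(\nu^{-1/3}t).$$
By Appendix A.3, $\int_{-K}^Kk_1\to1/a$ as $K\to\infty$, so $k_1\ne0$. Thus $k_1$ and $k_2$ have different $L^2$ norms. Choose $h$ with $\int h(k_2-k_1)=1$. Since $n^{-1}\sum_iA_i^2\to2$ in probability and the covariances are bounded,
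$$\operatorname{Cov}(F_1,H_h)=\operatorname{Cov}(F,H_h)\to1.$$

For a pair $U,U'$ at correlation $\rho_0^2$, we have $\mathbb E[(U-U')^2\mid U,Y]\le C\epsilon^2\delta^2$ whenever $U/\delta$ is in the support of $h$. That event has probability $O(\delta)$. By Jensen's inequality and the symmetry of the pair,
$$\|P_{\rho_0^2}H_h-H_h\|^2\le n\delta^2\,\mathbb E\{h(U/\delta)-h(U'/\delta)\}^2\le C_h\epsilon^2.$$
As $\|F_1\|\le C$, a small enough $\epsilon$ gives $\langle F_1,H_h\rangle_{\rho_0^2}\ge1/2$ for large $n$. Cauchy–Schwarz proves (11).

**Step 4: Necessity.** Define a statistic of the test set by $H=\mathbb E_S[P_{\rho_0}F_1]$. Averaging over $\rho=e_S\cdot e_{S'}$, we have
$$\kappa^2:=\operatorname{Cov}(\mathbb E_SF,H)=\mathbb E|F_1|^2_{\rho\rho_0}\ \ge\ \mathbb E|F_1|^2_{\rho\rho_0^2}=\operatorname{Var}H.$$
By (11) and monotonicity,
$$\kappa^2\ge cP(\rho\ge\rho_0)\ge cP(d\le c\epsilon\delta).$$

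Suppose $\mathcal E$ does not vary slowly. By (1), there are $r_l\downarrow0$ with $P(d\le r_l)\ge c\,r_l\mathcal E(r_l)$. For each $l$, take the largest $n$ with $c\epsilon\delta\ge r_l$. Along this subsequence $\delta\asymp r_l$, and therefore
$$\kappa^2\ge c\,\delta\mathcal E(\delta).\tag{12}$$

We next bound the fourth moment of $H/\kappa$. By exchangeability and locality, $F_1$ is a sum of $n$ copies of $k-\mathbb Ek$, where $k$ vanishes outside the window and $\mathbb Ek^2\le C/n$. On the window, the Gaussian coordinate stays in a bounded set. So the Lebesgue integral of $k^2$ in that coordinate is also at most $C/n$.

The transition density of $P_{\rho_0}$ is at most $C/(\epsilon\delta)$. Hence
$$|P_{\rho_0}k|^2\le P_{\rho_0}k^2\le C\delta^2/\epsilon.$$
Thus $H$ is a sum of independent centered terms bounded by $C_\epsilon\delta$. It follows that $\mathbb E(H/\kappa)^4\le3+C_\epsilon\delta^2/\kappa^2$, which is bounded along the subsequence by (12).

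Put $Q_n=(\widehat\theta^*-\widehat\theta)\big/\sqrt{\mathcal E(\delta)/n}$. It is bounded in $L^2$ by (5) and (7). Since $\mathbb EA_i=1$ and $L(s)$ is constant, Lemma 1(a,b) and (7) give
$$\mathbb E\big[(\widehat\theta^*-\widehat\theta)H/\kappa\big]=-\delta\kappa/2+o(n^{-1/2}).$$
By (12), $|\mathbb E[Q_nH/\kappa]|$ stays bounded away from zero along the subsequence.

Consistency would force this expectation to tend to zero. To see this, clip $Q_n$ to $[-K,K]$. Under consistency, the conditional mean of the clipped variable differs from a deterministic number by a bounded $o_P(1)$ term. Its covariance with $H/\kappa$ therefore tends to zero. The clipping error has $L^{4/3}$ norm $O(K^{-1/2})$, so by Hölder's inequality it contributes $O(K^{-1/2})$. Letting $K\to\infty$ gives the contradiction. ∎
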